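# COPES: A federated learning algorithm in which every coalition of agents uploads only its own effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of a Federated Learning (FL) network differ in their data and in what an upload costs them. The SHED algorithm of Dal Fabbro, Dey, Rossi and Schenato lets each agent share Hessian eigenvectors at its own pace, but a direction of curvature held by many agents is then sent by all of them. We show that this repetition can be avoided for general convex costs, in every group of agents at once. Let the curvature of agent $i$ be bounded by a matrix $H_i$, and let $\mu$ be the regularization parameter. In a single run of our algorithm, with high probability, every set $S$ of agents uploads
$$\tilde O\Big(|S|+\ln\det\big(I+\mu^{-1}\textstyle\sum_{i\in S}H_i\big)\Big)$$
vectors. The remaining uplink traffic is one scalar per agent per round, over a number of rounds nearly linear in the effective dimension of the problem. Convergence is global and linear, and no similarity between local datasets is assumed. For non-smooth costs, the log-determinant becomes the rank of the pooled data of $S$. For every assignment of costs to the links, which the algorithm never sees, each direction is therefore paid for only once, up to logarithmic factors. The term $|S|$ is necessary for all protocols, and the rank term is necessary for gradient-span methods.

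## 1 Introduction

In FL, $M$ agents train a model with $n$ parameters by exchanging messages with a Master. Their uplinks are usually the scarce resource, and they are unequal. Their datasets are unequal too: some agents hold information that nobody else has, while others repeat one another.

Dal Fabbro et al. (2022) designed SHED for this setting. Each agent incrementally sends eigenvectors of its local Hessian, as its communication resources (CRs) allow. For least squares, the condition number disappears from the rate once every agent has sent $n-1$ eigenvectors. For general convex costs, the rates are local or asymptotic. The authors close by asking how the spectrum of the data could be exploited further.

Under heterogeneous CRs, the relevant quantity is the load of a *coalition*, such as the agents behind one congested access point or those running on batteries. The Master may not know which coalitions matter. Neither a network-wide bound nor a bound for each agent gives the right answer. Suppose that, in a network with full-rank data, $\sqrt n$ slow agents hold data spanning a common subspace of dimension $\sqrt n$. Both kinds of bound allow them $n$ uploads in total, although they hold only $\sqrt n$ directions.

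In this work we present COPES (COalition-Pooled Eigenvector Sharing). Up to logarithmic factors, it bounds the load of every coalition by its size plus the effective dimension of its pooled data.

### 1.1 Related work

**First-order methods.** LAG (Chen et al., 2018) skips uploads of slowly varying gradients, and Cho et al. (2022) select agents by their reported losses. Safaryan et al. (2021) and Yue et al. (2023) adapt compression to matrix bounds on the curvature. The complexities of these methods grow polynomially with the large eigenvalues.

**Second-order methods.** FedNL (Safaryan et al., 2022), Basis Learn (Qian et al., 2022) and FedNS (Li et al., 2024), like SHED, have each agent describe its own Hessian. For least squares, leverage-score sampling removes the repetition: Ghadiri et al. (2024) use $\tilde O(Mn+n^2)$ words in total. That approach relies on a constant Hessian. For a general convex cost, an upper bound on the Hessian need not be a useful preconditioner.

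**Cutting-plane methods.** Suppose that each local cost depends on $d_i$ known coordinates. Dong et al. (2022) minimize the sum with $\tilde O(\sum_i d_i)$ oracle calls. For one weight vector $w$ given in advance, Ghadiri et al. (2024, Theorem 1.14) obtain weighted cost $\tilde O(\sum_i w_id_i)$. These are the closest results to ours. They charge a shared direction to every agent that has it. On the other hand, they do not need the scalar loss reports that we use.

A network-wide count of $\tilde O(M+n)$ uploads follows by running a classical cutting-plane method with one epigraph variable per agent. We do not claim that special case as new.

### 1.2 Contribution

Our main result, Theorem 5, gives the bound stated in the abstract for all $2^M$ coalitions simultaneously. Compared with the weighted bound above, it replaces $d_i$ by the dimension that agent $i$ adds to the more expensive agents. It holds for all weight vectors in one run, uses effective dimension in place of rank, and does not require the Master to know the agents' subspaces.

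Several ingredients are classical. We use per-agent cutting-plane models (Kelley, 1960; Birge and Louveaux, 1988) and the entropic barrier (Bubeck and Eldan, 2015), which Dong et al. also use. Our eigenvector sampling is related to online row sampling (Cohen et al., 2016), and our doubling thresholds to exponential prices in online load balancing (Aspnes et al., 1997). The new step is a hierarchy of smoothings in which shared eigenvectors earn agents the right to upload less often.

### 1.3 Organization of the paper

Section 2 states the problem and outlines the algorithm. Section 3 analyzes eigenvector sharing, and Section 4 connects it with convex costs. Section 5 proves the main theorem. Section 6 treats heterogeneous links, non-smooth costs and lower bounds. Finite precision is handled in Appendix A.

*Notation:* $[k]=\{1,\dots,k\}$, $\|x\|_H^2=x^THx$, and $\mathrm{KL}$ is the relative entropy. $\tilde O$ hides polylogarithmic factors in the problem parameters, the inverse accuracy and the inverse failure probability.

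## 2 Problem formulation

Let
$$f(\theta)=\sum_{i=1}^M f_i(\theta)+\frac\mu2\|\theta\|^2,\qquad \theta\in\mathbb R^n,\quad \mu>0,$$
where any averaging weights are included in the $f_i$. Denote the minimizer by $\theta^*$ and the minimum by $f^*$. We seek $\theta$ with $f(\theta)\le f^*+\varepsilon$.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex. Agent $i$ knows a matrix $H_i\succeq0$. At any $\theta$ it can compute an affine function $a_i$, called a *cut* at $\theta$, such that
$$a_i(x)\le f_i(x)\le a_i(x)+\tfrac12\|x-\theta\|_{H_i}^2+\delta\quad\text{for all }x,\qquad \delta:=\frac{\varepsilon}{16M}.\tag{1}$$

This is a matrix form of the inexact oracle of Devolder et al. (2014). Tangent planes satisfy it whenever $\nabla^2f_i\preceq H_i$. With $N$ samples in total and local data matrix $X_i$, one can take $H_i=X_iX_i^T/N$ for least squares and $H_i=X_iX_i^T/(4N)$ for logistic regression. The slack $\delta$ will cover non-smooth costs.

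For a coalition $S\subseteq[M]$, define its pooled curvature and its *effective dimension* by
$$H_S=\sum_{i\in S}H_i,\qquad D(S)=\ln\det(I+H_S/\mu).$$
If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $H_S$, then for every $q$,
$$D(S)\le q\ln(1+\lambda_1/\mu)+\sum_{j>q}\lambda_j/\mu .$$

The Master is given a number $\bar D\ge\max\{1,D([M])\}$. The choice $\max\{1,\,n\ln(1+\sum_i\operatorname{tr}H_i/(n\mu))\}$ is always valid and requires one scalar from each agent.

A *round* consists of a message from the Master followed by the agents' replies. A cut counts as one uploaded vector. We measure communication only and assume exact local computation.

### 2.1 The algorithm in a nutshell

The Master keeps all the cuts it has received and minimizes a smoothed version of the resulting lower model. Agents report their losses at the minimizer. An agent is asked for a cut only if the model underestimates its loss by at least a personal threshold.

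An agent that has uploaded many cuts should have its threshold doubled. For this to be useful, each of its later cuts must also make twice as much progress, which requires stronger smoothing of its cost. The bias from smoothing a group of agents is proportional to their *pooled* effective dimension. Agents therefore add eigenvectors to a common pool, and an agent is promoted once the pool covers its curvature. An eigenvector sent by one agent thus helps every agent with similar data.

## 3 Pooled eigenvector sharing

A *pool* consists of a public matrix $P$, initially $\mu I$, and counters $k_i$, initially zero.

**Algorithm 1: a visit of agent $i$ to a pool**

1. Increase $k_i$ by one and set $W=P^{-1/2}H_iP^{-1/2}$.
2. If $\operatorname{tr}W\le k_i$, the agent is *cleared* and never visits this pool again.
3. Otherwise, draw $u_0$ from an orthonormal eigenbasis of $W$, with probability proportional to its eigenvalue. Send a unit vector $u$ with $\|u-u_0\|\le1/100$, and set $P\gets P+P^{1/2}uu^TP^{1/2}$.

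The tolerance in step 3 allows $u$ to be sent with $O(n)$ bits. The order of the visits may depend arbitrarily on the past.

**Lemma 1.**

1. *If $K$ visits have occurred and $C$ is the set of cleared agents, then $|C|+D(C)\le2K$.*
2. *Let $\eta\in(0,1)$. With probability at least $1-\eta$, every coalition $S$ sends at most $14D(S)+4|S|\ln(3M/\eta)$ vectors to the pool, and the total number sent is at most $14D([M])+4\ln(2/\eta)$.*

*Proof.* 1) Each of the $K-|C|$ vectors doubles $\det P$. Since $P$ only increases, every cleared agent still satisfies $\operatorname{tr}(P^{-1}H_i)\le k_i$. Hence
$$D(C)\le\ln\det\frac{P+H_C}{\mu}\le\ln\det\frac P\mu+\operatorname{tr}(P^{-1}H_C)\le (K-|C|)+K.$$

2) Fix a nonempty $S$ and set $\tau_i=\operatorname{tr}\big((\mu I+H_S)^{-1}H_i\big)$. The inequality $x/(1+x)\le\ln(1+x)$ gives $\sum_{i\in S}\tau_i\le D(S)$. Call a visit of $i\in S$ *late* if it sends a vector and $k_i\ge4\tau_i$. The other visits from $S$ send at most $4D(S)$ vectors.

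Consider
$$\Gamma=\ln\det(P+H_S)-\ln\det P,\qquad R=P^{1/2}(P+H_S)^{-1}P^{1/2}\preceq I.$$
The quantity $\Gamma$ is nonnegative and starts at $D(S)$. By the matrix determinant lemma, a vector $u$ from any agent decreases $\Gamma$ by $\ln\big(2/(1+u^TRu)\big)\ge0$.

In a late visit, conditionally on the past,
$$\mathbb E[u_0^TRu_0]=\frac{\operatorname{tr}\big((P+H_S)^{-1}H_i\big)}{\operatorname{tr}W}\le\frac{\tau_i}{k_i}\le\frac14 .$$
Call the visit a *success* if $u_0^TRu_0\le1/2$. By Markov's inequality, this has conditional probability at least $1/2$. A success has $u^TRu\le0.52$, so it decreases $\Gamma$ by at least $\ln(2/1.52)>1/4$. There are therefore at most $4D(S)$ successes.

The process $(4/3)^{\#\text{late visits}}\,2^{-\#\text{successes}}$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $e^b$ with probability at least $1-e^{-b}$. On that event, the number of late visits is at most
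$$\frac{b+4D(S)\ln2}{\ln(4/3)}\le4b+10D(S).$$

Apply this to each $S$ with $b=|S|\ln(3M/\eta)$. The failure probabilities sum to at most $\sum_{k\ge1}(\eta/3)^k\le\eta/2$. Apply it once more to $S=[M]$ with $b=\ln(2/\eta)$. ∎

The two parts work in opposite directions. The first says that the visits pay for the effective dimension of the cleared agents. The second says that no coalition pays for much more than its own.

## 4 From eigenvectors to convex cost

### 4.1 A smoothed lower model

Let $m_i\le f_i$ be the maximum of the cuts received from agent $i$, of which there is at least one. Set $m(\theta)=\sum_im_i(\theta)+\frac\mu2\|\theta\|^2$.

Each agent has a *level* $\ell(i)\in\{0,\dots,\Lambda-1\}$. Let $S_\ell=\{i:\ell(i)\ge\ell\}$. Each level has a temperature $T_\ell>0$ and a reference measure $\gamma_\ell=\mathcal N(0,(T_\ell/\mu)I)$. With $h_\ell=\sum_{i\in S_\ell}m_i$, define
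$$\phi_\ell(\theta)=\min_{\nu:\ \mathbb E_\nu x=\theta}\big\{\mathbb E_\nu h_\ell+T_\ell\,\mathrm{KL}(\nu\|\gamma_\ell)\big\},\tag{2}$$
$$F(\theta)=\frac1\Lambda\sum_{\ell=0}^{\Lambda-1}\Big(\phi_\ell(\theta)+\sum_{i\notin S_\ell}m_i(\theta)\Big),\qquad \Psi=\min_\theta F(\theta).$$

We recall how (2) is solved, omitting the index $\ell$. Let
$$A(y)=T\ln\int e^{(y^Tx-h(x))/T}\,d\gamma(x),\qquad d\nu_y=e^{(y^Tx-h(x)-A(y))/T}\,d\gamma .$$
Every probability measure $\nu$ with mean $\theta$ satisfies
$$\mathbb E_\nu h+T\,\mathrm{KL}(\nu\|\gamma)=y^T\theta-A(y)+T\,\mathrm{KL}(\nu\|\nu_y).$$
Taking Gaussian $\nu$ with arbitrary means shows that $A$ grows superlinearly. Also, $\nabla A(y)$ is the mean of $\nu_y$, and $\nabla^2A\succ0$. So for each $\theta$ there is exactly one $y$ with $\nabla A(y)=\theta$.

It follows that $\phi_\ell$ is the convex conjugate of $A$. It is smooth and strictly convex, with $\nabla\phi_\ell(\theta)=y$. The minimizer in (2) is the log-concave measure $\nu_y$, which we denote by $\nu_\ell$.

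For a measure with mean $\theta$, we also have
$$T_\ell\,\mathrm{KL}(\nu\|\gamma_\ell)=\tfrac\mu2\|\theta\|^2+T_\ell\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(\theta,(T_\ell/\mu)I)\big).\tag{3}$$
Consequently,
$$F(\theta)-m(\theta)\ge\frac1\Lambda\sum_\ell\sum_{i\in S_\ell}\big(\mathbb E_{\nu_\ell}m_i-m_i(\theta)\big),\tag{4}$$
and every term on the right is nonnegative by Jensen's inequality. In particular $F\ge m$, and $F$ has a unique minimizer.

Adding a cut cannot decrease $F$. Neither can raising an agent's level, again by Jensen's inequality.

**Lemma 2.** *Let $B=\frac1{2\Lambda}\sum_\ell T_\ell D(S_\ell)$. For all $x,z\in\mathbb R^n$ and $t\in(0,1]$,*
$$F\big((1-t)x+tz\big)\le(1-t)\,m(x)+t\big(f(z)+M\delta\big)+B/t.\tag{5}$$
*In particular, $\Psi\le f^*+M\delta+B$.*

*Proof.* Set $\theta=(1-t)x+tz$. In (2), take the law of $\theta+Y$, where
$$Y\sim\mathcal N\big(0,\;T_\ell(\mu I+H_{S_\ell}/t)^{-1}\big).$$
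For $i\in S_\ell$, convexity and (1) at $z$ give
$$\begin{aligned}\mathbb E\,m_i(\theta+Y)&\le(1-t)m_i(x)+t\,\mathbb Ef_i(z+Y/t)\\&\le(1-t)m_i(x)+t(f_i(z)+\delta)+\frac{\mathbb E\|Y\|_{H_i}^2}{2t}.\end{aligned}$$
The terms with $i\notin S_\ell$, and the term $\frac\mu2\|\theta\|^2$ in (3), are bounded directly by convexity. By the formula for Gaussian relative entropy, the remaining terms at level $\ell$ add up to
$$\frac{\mathbb E\|Y\|^2_{H_{S_\ell}}}{2t}+T_\ell\,\mathrm{KL}(\mathrm{law}(Y)\|\gamma_\ell)=\frac{T_\ell}2\ln\det\Big(I+\frac{H_{S_\ell}}{t\mu}\Big)\le\frac{T_\ell D(S_\ell)}{2t}.$$
Averaging over $\ell$ proves (5). For the last claim, take $t=1$ and $z=\theta^*$. ∎

### 4.2 Progress made by a batch of cuts

**Lemma 3.** *Let $\theta$ minimize $F$, and let $a_i$ be cuts at $\theta$. Suppose that a set $\mathcal I\subseteq S_\ell$ satisfies*
$$\sum_{i\in\mathcal I}\big(a_i(\theta)-\mathbb E_{\nu_\ell}m_i\big)\ge T_\ell .$$
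*Then adding the cuts of $\mathcal I$ increases $\Psi$ by at least $T_\ell/(4\Lambda)$.*

*Proof.* The function $g=\sum_{i\in\mathcal I}(m_i-a_i)$ is convex, and $\mathbb E_{\nu_\ell}g\le-T_\ell$. We first recall a known functional form of Grünbaum's (1960) inequality.

By Prékopa's theorem, a measure with log-concave density satisfies $\nu((1-t)C+tC')\ge\nu(C)^{1-t}\nu(C')^t$ for convex sets $C,C'$. Hence $\psi(r)=\nu_\ell(g\le r)$ is log-concave. For $x\sim\nu_\ell$, the variable $\psi(g(x))$ stochastically dominates a uniform variable on $[0,1]$. Jensen's inequality gives
$$\ln\psi(\mathbb Eg)\ge\mathbb E\ln\psi(g)\ge-1.$$
Thus $\nu_\ell(g\le-T_\ell)\ge1/e$.

Let primes denote quantities after the update, and let $y=\nabla\phi_\ell(\theta)$. Since $h_\ell'-h_\ell\ge\max\{0,-g\}$,
$$A'(y)-A(y)=T_\ell\ln\mathbb E_{\nu_\ell}e^{-(h'_\ell-h_\ell)/T_\ell}\le T_\ell\ln(1-e^{-1}+e^{-2})\le-T_\ell/4 .$$
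By conjugacy, for every $x$,
$$\phi'_\ell(x)\ge y^Tx-A'(y)\ge\phi_\ell(\theta)+y^T(x-\theta)+T_\ell/4 .$$

The function $\Lambda F-\phi_\ell$ is convex and does not decrease under the update. Since $\theta$ minimizes $F$, it has the subgradient $-y$ at $\theta$. Adding its subgradient inequality to the last display gives $\Lambda F'(x)\ge\Lambda\Psi+T_\ell/4$ for all $x$. ∎

## 5 Federated learning with convex cost

Let $\Lambda$ be the least positive integer with $2^{\Lambda-1}>\Lambda(M+\bar D)$, so that $\Lambda=O(\log(M+\bar D))$. Set $Q=2^{13}\Lambda^2$.

The algorithm runs in stages. A stage with accuracy parameter $\Delta$ uses the thresholds and temperatures
$$p_\ell=\frac{2^\ell\Delta}{32\Lambda^2(M+\bar D)},\qquad T_0=\frac{\Delta}{32\Lambda^2\bar D},\qquad T_\ell=\max\{p_\ell,T_0\}.$$
Note that $p_0\le T_0$.

**Algorithm 2: COPES**

Every agent uploads a cut at the origin. Let $g_0$ be the sum of their slopes, and set
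$$s_{\max}=\big\lceil\log_2\big(2+\|g_0\|^2/(\mu\varepsilon)\big)\big\rceil .$$

For $s=1,\dots,s_{\max}$, set $\Delta=2^{s_{\max}-s-1}\varepsilon$. Keep all cuts, reset all levels to zero, and open fresh pools numbered $1,\dots,\Lambda-1$. Then repeat the following *iteration*.

1. The Master broadcasts $\theta=\arg\min F$. Each agent reports the scalar $a_i(\theta)$, where $a_i$ is its cut at $\theta$.
2. If $\mathcal E:=\sum_i(a_i(\theta)-m_i(\theta))\le\Delta$, the stage ends.
3. The Master computes $v_i=a_i(\theta)-\mathbb E_{\nu_{\ell(i)}}m_i$. Agent $i$ is *eligible* if $v_i\ge p_{\ell(i)}$.
4. The Master chooses a level $\ell$ and an inclusion-minimal set $\mathcal I$ of eligible agents of level exactly $\ell$ with $\sum_{i\in\mathcal I}v_i\ge T_\ell$. These agents upload their cuts.
5. Each agent of $\mathcal I$ whose number of cuts at level $\ell$ in this stage is now a multiple of $Q$ visits pool $\ell+1$. If it is cleared, its level becomes $\ell+1$.

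The output is the last broadcast $\theta$.

**Lemma 4.** *Suppose that a stage starts with $\min m\ge f^*-6\Delta$. Then, for every outcome of the random choices, the stage is well defined and ends within $896\Lambda^3\bar D+1$ iterations. At its end,*
$$f(\theta)\le f^*+2\Delta,\qquad \min m\ge f^*-3\Delta .$$

*Proof.* Since $\Delta\ge\varepsilon/2$, we have $M\delta\le\Delta/8$. Let $n_\ell$ be the number of cuts uploaded so far in this stage by agents that were then at level $\ell$. Define
$$U=\sum_\ell p_\ell n_\ell,\qquad X=\sum_{\ell\ge1}p_\ell\big(|S_\ell|+D(S_\ell)\big).$$
We show by induction that, at the start of every iteration, all levels are at most $\Lambda-1$ and
$$\Psi\ge f^*-6\Delta+\frac U{8\Lambda}.\tag{6}$$
Initially this follows from $F\ge m$.

*Step 1: the bias stays small.* For $\ell\ge1$, the set $S_\ell$ consists of the agents cleared by pool $\ell$. That pool has received at most $n_{\ell-1}/Q$ visits. Part 1 of Lemma 1 and $p_\ell=2p_{\ell-1}$ give $X\le4U/Q$.

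Using $T_\ell\le T_0+p_\ell$ for $\ell\ge1$ and $D(S_\ell)\le\bar D$, we get
$$B\le\frac{\Lambda T_0\bar D+X}{2\Lambda}=\frac\Delta{64\Lambda^2}+\frac X{2\Lambda}.$$
Combining (6) with Lemma 2 yields
$$\frac{QX}{32\Lambda}\le\frac U{8\Lambda}\le6\Delta+M\delta+B\le7\Delta+\frac X{2\Lambda}.$$
Thus $X\le224\Lambda\Delta/(Q-16)$. Since $Q-16\ge7168\Lambda^2$,
$$X\le\frac\Delta{32\Lambda},\qquad B\le\frac\Delta{32\Lambda^2}.\tag{7}$$
The choice of $\Lambda$ gives $p_{\Lambda-1}>\Delta/(32\Lambda)$. So $S_{\Lambda-1}$ is empty, and this iteration cannot raise a level above $\Lambda-1$.

*Step 2: a batch exists.* Suppose that $\mathcal E>\Delta$. By (1), $f(\theta)\le m(\theta)+\mathcal E+M\delta$. Use (4), and then (5) with $x=z=\theta$ and $t=1/(4\Lambda)$:
$$\mathcal E-\sum_iv_i\le\Lambda\big(F(\theta)-m(\theta)\big)\le\frac{\mathcal E+2M\delta}4+4\Lambda^2B\le\frac{\mathcal E}4+\frac{3\Delta}{16}.$$
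Hence $\sum_iv_i\ge\Delta/2$. The agents that are not eligible contribute at most
$$\sum_ip_{\ell(i)}\le Mp_0+X\le\Delta/16 .$$
So, at some level $\ell$, the eligible agents contribute at least $\Delta/(4\Lambda)\ge T_0$. There is at least one such agent, so they also contribute at least $p_\ell$. Their contribution is therefore at least $T_\ell$, and step 4 can be carried out.

*Step 3: each batch pays for itself.* Minimality gives $(|\mathcal I|-1)p_\ell<T_\ell$. Thus $U$ increases by $|\mathcal I|p_\ell\le2T_\ell$. By Lemma 3, the cuts increase $\Psi$ by at least $T_\ell/(4\Lambda)$, and promotions do not decrease it. This preserves (6) and completes the induction.

By Lemma 2 and (7), $\Psi$ increases by at most $7\Delta$ during the stage. Each iteration except the last increases it by at least $T_0/(4\Lambda)=\Delta/(128\Lambda^3\bar D)$. The bound on the number of iterations follows.

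*Step 4: the end of the stage.* When $\mathcal E\le\Delta$,
$$f^*\le f(\theta)\le m(\theta)+\Delta+M\delta\le\Psi+\Delta+M\delta .$$
Lemma 2 and (7) then give $f(\theta)\le f^*+2\Delta$. Finally, apply (5) with $x=\arg\min m$, $z=\theta^*$ and $t=1/2$:
$$\min m\ge2\Psi-f^*-M\delta-4B\ge f^*-2\Delta-3M\delta-4B\ge f^*-3\Delta .\qquad∎$$

**Theorem 5.** *Under Assumption 1, COPES always terminates with $f(\theta)\le f^*+\varepsilon$. Let $\eta\in(0,1)$, and let $N_i$ be the number of vectors uploaded by agent $i$, counting both cuts and eigenvectors. With probability at least $1-\eta$, the following hold.*

1. *For all coalitions $S\subseteq[M]$ simultaneously,*
$$\sum_{i\in S}N_i=O\Big(s_{\max}\Lambda^3\Big[D(S)+|S|\ln\frac{3Ms_{\max}\Lambda}\eta\Big]\Big).\tag{8}$$
2. *The number of rounds is $O\big(s_{\max}\Lambda\,[\Lambda^2\bar D+\ln(2s_{\max}\Lambda/\eta)]\big)$. Apart from the vectors counted in (8), each agent sends at most one scalar per round. The Master broadcasts at most one vector per round.*

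*The implied constants are absolute.*

*Proof.* The initial model has minimum $\sum_ia_i(0)-\|g_0\|^2/(2\mu)$, while $f^*\le\sum_ia_i(0)+M\delta$. By the choice of $s_{\max}$, the first stage satisfies the hypothesis of Lemma 4. Since $\Delta$ is halved between stages, the conclusion for one stage is the hypothesis for the next. The last stage has $\Delta=\varepsilon/2$, which proves the accuracy claim.

There are fewer than $s_{\max}\Lambda$ pools. Apply part 2 of Lemma 1 to each of them, with failure probability $\eta/(s_{\max}\Lambda)$.

1) Suppose that, in some stage, an agent sends $k$ vectors to pool $\ell+1$. Every visit either sends a vector or ends the agent's stay at level $\ell$. The agent therefore uploads at most $Q(k+1)$ cuts at level $\ell$ in that stage. Summing over the agents of $S$ and over all pools, and adding the initial cuts, we obtain
$$\sum_{i\in S}N_i\le|S|+s_{\max}\Lambda(Q+1)\Big(14D(S)+5|S|\ln\frac{3Ms_{\max}\Lambda}\eta\Big).$$

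2) Steps 1–4 take two rounds. In step 5, all pending visitors test the current $P$ in parallel and report one bit. Those that pass are cleared. One of the others completes its visit, the Master rebroadcasts its vector, and the rest repeat the test. This realizes an admissible sequential order of visits. It takes $O(1)$ rounds per iteration, plus $O(1)$ rounds per eigenvector. Lemma 4 bounds the number of iterations, and Lemma 1 bounds the total number of eigenvectors. ∎

In (8), the agents outside $S$ enter only through logarithmic factors. With the default choice of $\bar D$, all the scalars sent by one agent amount to $\tilde O(1)$ vectors. The entire uplink traffic of $S$ is then $\tilde O\big(n(|S|+D(S))\big)$ numbers.

## 6 Heterogeneous links and non-smooth costs

### 6.1 Heterogeneous communication resources

Let $w_i\ge0$ be the cost of one upload from agent $i$, for example in airtime or energy.

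**Corollary 6.** *On the event of Theorem 5, the following holds for all cost vectors $w$ simultaneously. If the agents are numbered so that $w_1\ge\dots\ge w_M$, then*
$$\sum_iw_iN_i=\tilde O\Big(\sum_iw_i\big(1+D([i])-D([i-1])\big)\Big).\tag{9}$$

*Proof.* With $w_{M+1}=0$, write $\sum_iw_iN_i=\sum_k(w_k-w_{k+1})\sum_{i\le k}N_i$. Apply (8) to each $[k]$ and sum by parts. ∎

The costs may even be chosen after the run. The sum in (9) is the value of Edmonds' (1970) greedy solution for the polymatroid with rank function $|S|+D(S)$.

### 6.2 Non-smooth costs

**Corollary 7.** *Let each $f_i$ be convex and $G$-Lipschitz, with all its subgradients in a subspace $V_i$ known to agent $i$. Then, with high probability, COPES reaches accuracy $\varepsilon$ in $\tilde O(n)$ rounds, while every coalition $S$ uploads*
$$\tilde O\Big(|S|+\dim\sum_{i\in S}V_i\Big)$$
*vectors. Bound (9) holds with these dimensions in place of $D$.*

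*Proof.* Let $\Pi_i$ be the orthogonal projector onto $V_i$. A tangent cut at $\theta$ satisfies
$$0\le f_i(x)-a_i(x)\le2G\|\Pi_i(x-\theta)\|\le\delta+\frac{G^2}\delta\|\Pi_i(x-\theta)\|^2 .$$
So Assumption 1 holds with $H_i=2G^2\Pi_i/\delta$, and
$$D(S)\le\dim\Big(\sum_{i\in S}V_i\Big)\,\ln\Big(1+\frac{32M^2G^2}{\mu\varepsilon}\Big).$$
Apply Theorem 5 and repeat the summation in Corollary 6. ∎

For losses of linear predictors, such as the hinge loss, $V_i$ is the span of the local samples. The slow agents of Section 1 thus upload $\tilde O(\sqrt n)$ vectors in total. An unregularized problem with a minimizer of norm at most $R$ is covered, to accuracy $3\varepsilon/2$, by taking $\mu=\varepsilon/R^2$.

### 6.3 Lower bounds

Two standard arguments account for the two terms. The first is the packing argument of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021). The second uses the hard function of Nemirovski and Yudin (1983).

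Call a method a *span method* if its output lies in the span of the uploaded subgradients. COPES with tangent cuts is a span method, because $F$ has a unique minimizer and is invariant under reflection in that span.

**Proposition 8.**

1. *There is a distribution of linear $G$-Lipschitz costs with the following property. In any protocol that reaches accuracy $\varepsilon$ with probability at least $2/3$, every agent sends at least $\frac n3\log_2(G/\sqrt{8\mu\varepsilon})-1$ bits in expectation. Here information is conveyed only by transmitted bits.*
2. *Let $V_1,\dots,V_M$ be any coordinate subspaces, and set $r_i=\dim\sum_{j\le i}V_j-\dim\sum_{j<i}V_j$. There are costs and subgradient oracles as in Corollary 7 for which every span method needs $r_i$ uploads from each agent $i$ to reach accuracy $\varepsilon<G^2/(2\mu n^2)$.*

*Proof.* 1) Choose $Z\ge(G/\sqrt{8\mu\varepsilon})^n$ points in the ball of radius $G$, at pairwise distances greater than $\sqrt{8\mu\varepsilon}$. Let $f_i(\theta)=b_i^T\theta$, with the $b_i$ independent and uniform on these points.

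Fix the random coins and all $b_j$ with $j\ne i$. The output is then determined by the bits of agent $i$. A successful output is within $\sqrt{2\varepsilon/\mu}$ of $-\sum_jb_j/\mu$, so it identifies $b_i$. Success with at most $\log_2Z-3$ bits therefore has probability at most $1/4$. Hence agent $i$ sends more than $\log_2Z-3$ bits with probability at least $1/3$.

2) Let $J_i$ be the set of the $r_i$ coordinates that first appear in $V_i$. Set $f_i(\theta)=G\max_{j\in J_i}\theta_j$, or $f_i=0$ if $J_i$ is empty. The oracle returns $G$ times the basis vector of a maximizing coordinate. The minimizer has $\theta_j^*=-G/(\mu r_i)$ for $j\in J_i$. If the $j$-th basis vector is never uploaded, the output has $\theta_j=0$. By strong convexity, its error is then at least $G^2/(2\mu n^2)$. ∎

Thus the term $|S|$ is needed by every protocol. When agents hold arbitrary subsets of the features, the marginal dimensions in (9) are needed by every span method, for every cost vector.

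## 7 Conclusions

We have shown that one federated algorithm can limit the uploads of every coalition to its size plus its pooled effective dimension, up to logarithmic factors. This holds for general convex costs and arbitrary data heterogeneity, with no knowledge of the link costs. Shared Hessian eigenvectors serve here to identify the agents whose curvature is already accounted for.

The result concerns communication only. The constants are large, the Master integrates log-concave densities, and every agent evaluates its loss at each iteration. The bound is not optimal for all spectra, since accelerated first-order methods do better on well-conditioned problems of high dimension. Natural next steps are an accelerated bound that still holds for all coalitions, and a cheaper smoothing.

## Appendix A. Finite precision

Suppose that each $f_i$ is $G$-Lipschitz and that its tangent cuts satisfy (1) with $\delta/2$ in place of $\delta$. This covers logistic regression, and also Corollary 7 after doubling $H_i$. Subtracting constants, assume that $f_i(0)=0$.

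Let $\omega=\mu/(2Mn)$. Replace $f_i$ by $\tilde f_i=f_i+\frac\omega2\|\cdot\|^2$ and $\mu$ by $\tilde\mu=\mu-M\omega\ge\mu/2$. This leaves $f$ unchanged. The tangent $b$ of $\tilde f_i$ at $\theta$ satisfies
$$b(x)+\tfrac\omega2\|x-\theta\|^2\le\tilde f_i(x)\le b(x)+\tfrac12\|x-\theta\|^2_{H_i+\omega I}+\delta/2 .$$

Round its slope with an error $\xi$ of norm at most $\sqrt{\omega\delta/4}$. Round its value at $\theta$ into $[b(\theta)-\delta/4,\;b(\theta)-\delta/8]$. Since
$$|\xi^T(x-\theta)|\le\tfrac\omega2\|x-\theta\|^2+\delta/8,$$
the rounded cut satisfies (1) for $\tilde f_i$ with the matrix $H_i+2\omega I$. The new effective dimension of $S$ is at most $2D(S)+2$, so Theorem 5 applies with $2\bar D+2$ in place of $\bar D$.

It remains to bound the numbers being rounded. By Lemma 2 and (7), each iterate satisfies $m(\theta)\le\Psi\le f(0)+\Delta=\Delta$. The initial cuts give
$$m(\theta)\ge-M\delta+g_0^T\theta+\tfrac{\tilde\mu}2\|\theta\|^2 .$$
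Since $\Delta=O(\varepsilon+\|g_0\|^2/\mu)$, we obtain $\|\theta\|=O(MG/\mu+\sqrt{\varepsilon/\mu})$.

Each loss report and each coordinate of a cut therefore needs $O\big(\log(nM(2+G^2/(\mu\varepsilon)))\big)$ bits. Eigenvectors need $O(n)$ bits each. With the default $\bar D$, with high probability, every coalition $S$ uploads $\tilde O\big(n(|S|+D(S))\big)$ bits in total.

## References

- J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.
- J. Birge, F. Louveaux. A multicut algorithm for two-stage stochastic linear programs. *European J. Oper. Res.*, 1988.
- S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
- T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.
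- Y. J. Cho, J. Wang, G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX*, 2016.
- N. Dal Fabbro, S. Dey, M. Rossi, L. Schenato. SHED: A Newton-type algorithm for federated learning based on incremental Hessian eigenvector sharing. arXiv:2202.05800, 2022.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024. arXiv:2403.19146.
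- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- J. Kelley. The cutting-plane method for solving convex programs. *J. SIAM*, 1960.
- J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021. arXiv:2010.08222.
- J. Li et al. FedNS: A fast sketching Newton-type algorithm for federated learning. arXiv:2401.02734, 2024.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- X. Qian, R. Islamov, M. Safaryan, P. Richtárik. Basis matters: better communication-efficient second order methods for federated learning. *AISTATS*, 2022.
- M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. *NeurIPS*, 2021.
- M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: Making Newton-type methods applicable to federated learning. *ICML*, 2022.
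- J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.
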